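# A Square-Root Capacity Limit for Perceptrons That Learn from Positive Examples with Unknown Input Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron with $N$ excitatory synapses can learn to recognise a number of random patterns proportional to $N$ without seeing any negative example. Such learning has been proposed for situations in which the statistics of the lures are unknown. We determine how far it can be taken when the only unknowns are the input firing rates. Patterns and lures have independent binary entries with the same rates, and each rate may lie anywhere in a fixed closed subinterval of $(0,1)$. Every pattern must be recognised, and the permitted false positive rate is fixed below an explicit constant. Then the best of all learning rules stores only $(c+o(1))\sqrt N$ patterns. We find $c$ exactly and construct a local rule that attains it. If $n$ negative examples are supplied and $m$ patterns may be forgotten, with $1\ll n+m\ll N$, the capacity becomes $(1+o(1))\sqrt{N(n+m)/2}/\kappa$, where $\kappa$ is the upper Gaussian quantile of the false positive rate. Two dendritic subunits restore linear capacity with neither negative examples nor forgetting.

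## Author Summary

To signal that a stimulus is familiar, a neuron should respond to it more strongly than to a typical stimulus. A neuron that has only seen the familiar stimuli must use them to judge what is typical. We show that this circularity sharply limits reliable recognition by a linear threshold neuron whose input rates are unknown and vary over a continuum. We calculate the limit for large neurons, and show how negative examples, forgetting and dendrites relieve it.

## Introduction

Recognising a familiar stimulus is one of the simplest memory tasks, and one in which negative examples are rarely provided [1]. Single neuron models suggest that they are not needed [2, 3]. Sacramento, Wichert and van Rossum [3] trained an excitatory perceptron on positive examples alone. It stores $K=\alpha N$ patterns, as in the classical theory [4, 5], with few false positives when the load $\alpha$ is small. They motivate the setup in part by lures whose statistics are unknown. They also report that imbalanced plasticity is robust to heterogeneous input rates, in simulations where the rates take two values.

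In this work we ask whether any rule can extend this robustness to a continuum of unknown rates. Earlier results do not settle the question. Input correlations are known to harm particular familiarity rules [1], but better rules might escape this. Distribution-free obstacles to learning from positive examples [6, 7] allow the negative examples to be distributed quite differently from the positive ones. In recognition memory the two have the same distribution.

The closest results concern membership inference, where a tester decides whether an individual contributed to a published average [8, 9]. For an average of $K$ vectors in $N$ dimensions and a tester with $n$ reference samples, the required dimension is of order $K+K^2/n$. The upper bound is due to Dwork et al. [9], and the lower bound, for Gaussian data, to Haghifam, Smith and Ullman [10]. That lower bound rests on the tester seeing only the average. A learning rule sees every pattern as often as it likes, so its limits must come from the neuron that it configures.

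Here we prove such limits for all learning rules. We obtain exact constants at small false positive rates, and include both forgetting and the complete absence of reference samples. We borrow the integration by parts used by Stein [11] and in tracing arguments [9], Bickel's choice of a prior with least Fisher information [12], and the standard splitting of a threshold function into large and small weights [13].

## Results

### The model

Fix $0<a<b<1$. Input $i$ equals 1 with probability $f_i\in[a,b]$ and 0 otherwise, independently of the other inputs. Write $P_{\mathbf f}$ for this distribution, and set
$$\sigma(f)^2=f(1-f),\qquad v=\min_{[a,b]}\sigma^2 .$$
The patterns $\mathbf x^1,\dots,\mathbf x^K$ and the lures are independent samples from $P_{\mathbf f}$. The neuron has weights $w_i\ge0$ and fires when $\mathbf w\cdot\mathbf x\ge\theta$.

A *rule* is any map, possibly randomised, from the patterns to a pair $(\mathbf w,\theta)$ that fires for all of them. It knows $a$ and $b$, but not $\mathbf f$. Its computing power is unlimited. Since $\theta$ is free, bipolar coding and the homeostatic threshold of [3] are included.

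The false positive rate $p_{01}$ is the probability of firing for a fresh lure, averaged over learning. The *capacity* $K^*$ at level $p$ is the largest $K$ for which some rule has $p_{01}\le p$ for every $\mathbf f\in[a,b]^N$. Let $Q$ be the standard Gaussian upper tail and put $\kappa=Q^{-1}(p)$. Limits are taken as $N\to\infty$ with $a,b,p$ fixed. All proofs are in the Methods.

### A continuum of rates puts a floor under the false positive rate

With known rates, the false positive rate can be made arbitrarily small by lowering $\alpha$. This fails for every distribution of rates that has a density, however narrow.

**Theorem 1.** *Draw the rates independently from any probability density on $[a,b]$, which the rule may know. Let $K\ge\alpha N$ for a fixed $\alpha>0$. Then every rule has $p_{01}\ge v/4-o(1)$ on average over the rates. If $\max_i|w_i|/\|\mathbf w\|_2\to0$ in probability, the bound improves to $1/2-o(1)$. Both bounds also hold when negative weights are allowed.*

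The second condition is the one under which the lure current is asymptotically Gaussian, as assumed in [3]. A false positive rate of $1/2$ leaves about 0.31 bit per test.

The reason for the floor is geometric. A half-space that contains the patterns also contains their mean $\bar{\mathbf x}$. To reject most lures, the neuron must know in which direction $\bar{\mathbf x}$ deviates from $\mathbf f$. The patterns say very little about this direction.

### Reliable recognition has square-root capacity

To get below the floor, the load must vanish. Define
$$\Lambda=\min_{u(b)=0}\ \frac{\int_a^b u'(f)^2\,df}{\int_a^b u(f)^2/\sigma(f)^2\,df}.\tag{1}$$
This is the lowest eigenvalue of $-\sigma^2u''=\Lambda u$ with $u'(a)=0$ and $u(b)=0$.

**Theorem 2.** *For $0<p<v/17$,*
$$K^*=(2+o(1))\,\frac{\sqrt{\Lambda N}}{\kappa}.\tag{2}$$

Replacing $\sigma$ in Eq 1 by its extreme values on $[a,b]$ gives
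$$\frac{\pi\min\sigma}{b-a}\le2\sqrt\Lambda\le\frac{\pi\max\sigma}{b-a}.$$
For instance, with rates in $[0.4,0.6]$ and $p=0.01$, the capacity lies between $3.3\sqrt N$ and $3.4\sqrt N$ for large $N$.

### A local rule reaches the limit

The rule has two stages. First, each synapse measures its mean input and takes the initial weight $w_i^0=g(\bar x_i)$. The function $g$ is a positive, bounded modification of $-2u'/u$, where $u$ is the minimiser in Eq 1. The second stage minimises
$$\mathcal E(\mathbf w)=\frac12\|\mathbf w-\mathbf w^0\|_2^2+\frac12\sum_{k=1}^K\big(\mathbf w\cdot(\mathbf x^k-\bar{\mathbf x})\big)^2\tag{3}$$
over $\mathbf w\ge0$, and sets $\theta=\min_k\mathbf w\cdot\mathbf x^k$.

The energy is strongly convex, so gradient descent with rectification and a small step size finds its minimum. Pattern $k$ changes $w_i$ in proportion to $-(h^k-\bar h)(x_i^k-\bar x_i)$, where $h^k$ is its postsynaptic current and $\bar h$ is the mean current. This is anti-Hebbian plasticity, combined with a decay towards $w_i^0$.

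The first stage lifts the mean pattern current above the lure currents. The second makes the pattern currents nearly equal, so that all of them share this advantage.

### A forgotten pattern is worth one negative example

Now give the rule $n$ further independent samples from $P_{\mathbf f}$ as negative examples. Also allow the neuron to stay silent for up to $m$ of the $K$ patterns, which the rule may choose.

**Theorem 3.** *Let $0<p<v/17$, $n+m\to\infty$ and $n+m=o(N)$. Then*
$$K^*=\frac{1+o(1)}{\kappa}\sqrt{\frac{N(n+m)}2}.\tag{4}$$

Only the sum $n+m$ matters. To leading order, the best use of forgetting is to set aside arbitrary patterns and treat them as negative examples. Since capacity is nondecreasing in $n$, a capacity of order $N$ at these false positive rates requires $n+m$ to be at least of order $N$.

### Discrete rates, strong synapses and dendrites restore linear capacity

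**Theorem 4.** *Let $n=m=0$. In each of the following cases there is a constant $c>0$ such that the capacity is at least $cN$ for large $N$.*

1. *The rates belong to a fixed, known, finite subset of $[a,b]$, and $p>0$.*
2. *The rates are arbitrary in $[a,b]$, and $p>b$.*
3. *The rates are arbitrary in $[a,b]$, and $p>0$, but the inputs are divided between two excitatory threshold subunits. The neuron fires when either subunit does.*

The first case is consistent with the two-level simulations of [3]. The second uses one synapse strong enough to fire the neuron alone, and shows that Theorem 2 needs a restriction on $p$. For sparse codes with $b/a$ bounded, the restriction $p<v/17$ is of the right order.

## Discussion

We have found the limit of reliable recognition by an excitatory perceptron that knows its input rates only up to an interval. No tuning of potentiation and depression, no regulariser and no offline optimiser can give it linear capacity at a small false positive rate. The robustness reported in [3] can hold for finitely many rates, because these can be identified exactly. It cannot be extended to reliable recognition with a continuum of rates.

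Dendritic nonlinearities are known to increase storage capacity [14]. In the present task, two subunits change its scaling from $\sqrt N$ to at least order $N$. Each subunit uses the memories of the other as negative examples.

Our results are asymptotic. For a narrow interval the constant in Eq 2 is large, so the limit matters only for neurons with many inputs. We have not determined the capacity for $v/17\le p\le b$. Our bounds concern the number of patterns, and we make no claim about bits per functional synapse.

## Methods

### Notation and standard tools

We write $t_+=\max(t,0)$, let $\varphi$ be the standard Gaussian density, and use the Euclidean norm unless stated otherwise. Products, quotients and positive parts of vectors are taken coordinatewise. The symbols $O_P$ and $o_P$ denote orders in probability. We use two standard inequalities.

- *Berry–Esseen.* Consider a sum of independent centred terms, each bounded by $\beta$, with total standard deviation $s$. After division by $s$, its distribution function is within $\beta/s$ of the Gaussian one.
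- *Convex concentration* [15, Theorem 6.10]. If $F$ is a convex, $A$-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/2A^2}$.

Let $H$ be a linear combination of independent centred Bernoulli variables with rates in $[a,b]$, and let $s^2>0$ be its variance. Each variable has fourth moment at most $\sigma^2\le\sigma^4/v$, and $1/v>3$. Hence, for $t\ge0$,
$$\mathbb EH^4\le\frac{s^4}{v},\qquad \mathbb EH_+\ge\frac{s\sqrt v}{2},\qquad \Pr(H\ge ts)\ge\Big(\frac{\sqrt v}{2}-t\Big)_+^2 .\tag{5}$$
The second bound follows from $s^2\le(\mathbb E|H|)^{2/3}(\mathbb EH^4)^{1/3}$. The third follows from $\mathbb EH_+\le ts+s\Pr(H\ge ts)^{1/2}$.

### Strong synapses do not help at small false positive rates

An arbitrary rule need not produce a Gaussian lure current. The next lemma shows that the Gaussian formula is nevertheless a lower bound.

**Lemma 1.** *Fix $\Delta$ with $Q(\Delta)\le v/17$. Suppose that $\boldsymbol\mu\in[a,b]^N$, $\|\mathbf d_+/\sigma(\boldsymbol\mu)\|\le\Delta$ and $\max_id_i\le\delta$, where $\delta>0$ is small enough in terms of $v$ and $\Delta$. Then for every $\mathbf w\ge0$,*
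$$P_{\boldsymbol\mu}\big(\mathbf w\cdot\mathbf x\ge\mathbf w\cdot(\boldsymbol\mu+\mathbf d)\big)\ge Q(\Delta)-2\delta^{1/4}/\sqrt v .$$

*Proof.* We first show that every $H$ as in Eq 5 satisfies
$$\mathbb E\,Q(\Delta-H)\ge Q(\Delta).\tag{6}$$
Put $R(h)=Q(\Delta-h)-Q(\Delta)-\varphi(\Delta)h$. Since $H$ is centred, Eq 6 says that $\mathbb ER(H)\ge0$.

Let $h_0=0.9/\varphi(\Delta)$. As $Q(\Delta)\le1/68$, we have $\Delta>2$. This gives $h_0>8\Delta$, $Q(\Delta-h_0)>0.99$ and $R(h_0)>0$. The Mills bound $\varphi(\Delta)\le(\Delta+1/\Delta)Q(\Delta)$ also gives $\Delta vh_0>12$.

The function $R$ is convex below $\Delta$ and concave above it, with $R(0)=R'(0)=0$. Thus $R\ge0$ on $(-\infty,h_0]$. Above $h_0$ we have $R(h)\ge-\varphi(\Delta)h$. Set
$$M=\mathbb EH_+=\mathbb E(-H)_+,\qquad W=\mathbb E[H\,\mathbf 1_{H>h_0}].$$
Jensen's inequality on the negative axis gives $\mathbb ER(H)\ge R(-M)-\varphi(\Delta)W$. Moreover,
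$$R(-M)\ge\varphi(\Delta)\int_0^M(1-e^{-\Delta t})\,dt\ge\varphi(\Delta)\min\Big(\frac M2,\frac{\Delta M^2}4\Big).$$

If $\Delta M\le2$, Eq 5 gives
$$W\le\frac{\mathbb EH^4}{h_0^3}\le\frac{16M^4}{(vh_0)^3}\le\frac{64\,\Delta M^2}{(\Delta vh_0)^3}\le\frac{\Delta M^2}{4},$$
so Eq 6 holds. It also holds if $\Delta M>2$ and $W\le M/2$. In the remaining case $W>M/2$, and Cauchy–Schwarz gives $\Pr(H>h_0)\ge W^2/s^2\ge v/16$. Then $\mathbb EQ(\Delta-H)\ge0.99\,v/16>Q(\Delta)$. This proves Eq 6, which is also trivially true for $H=0$.

The lemma is trivial for $\mathbf w=0$. Otherwise write $\sigma_i=\sigma(\mu_i)$ and normalise so that $\sum_i\sigma_i^2w_i^2=1$. Call a synapse strong if $\sigma_iw_i>\sqrt\delta$, and weak otherwise. Let $H$ be the centred current through the strong synapses, and let $t$ be the standard deviation of the current through the weak ones. The strong weights sum to at most $1/\sqrt{v\delta}$, so
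$$\mathbf w\cdot\mathbf d\le\sqrt{\delta/v}+\Delta t .$$

If $t\le\delta^{1/4}$, Eq 5 bounds the required probability below by a quantity that tends to $v/4>Q(\Delta)$ as $\delta\to0$. If $t>\delta^{1/4}$, put $\beta=\delta^{1/4}/\sqrt v$. Berry–Esseen for the weak synapses bounds the probability below by
$$\mathbb EQ(\Delta+\beta-H/t)-\beta .$$
This is at least $Q(\Delta)-2\beta$, by Eq 6 applied to $H/t$. ∎

### Lower bounds on the false positive rate

Draw the rates independently from a density $\rho$ on $[a,b]$. A lower bound on the average of $p_{01}$ is also a lower bound on its worst case.

Let $L=K+n$, let $\mathbf r$ be the mean of all $L$ samples, and put $\mu_i=\mathbb E[f_i\mid r_i]$. Given the samples, the rates are independent, so a fresh lure has distribution $P_{\boldsymbol\mu}$. The neuron fires on some set $T$ of $K-m$ patterns. Their mean $\bar{\mathbf x}_T$ satisfies $\mathbf w\cdot\bar{\mathbf x}_T\ge\theta$. Therefore
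$$p_{01}\ge\mathbb E\,P_{\boldsymbol\mu}\big(\mathbf w\cdot\mathbf x\ge\mathbf w\cdot(\boldsymbol\mu+\mathbf d)\big),\qquad\mathbf d=\bar{\mathbf x}_T-\boldsymbol\mu .\tag{7}$$
We control $\mathbf d$ through the identity
$$(j-Lf)B_j(f)=\sigma(f)^2B_j'(f),\qquad B_j(f)=\binom Ljf^j(1-f)^{L-j}.\tag{8}$$

**Proof of Theorem 1.** Here $L=K$ and $\mathbf d=\mathbf r-\boldsymbol\mu$. Let $\rho_1$ be smooth with compact support in $(a,b)$. Split $\rho$ as $(\rho-\rho_1)+\rho_1$, and integrate the second part by parts using Eq 8:
$$\mathbb E|\sqrt K\,d_1|=\sum_j\Big|\int\frac{j-Kf}{\sqrt K}B_j\,\rho\,df\Big|\le\frac12\int|\rho-\rho_1|+\frac1{\sqrt K}\int|(\sigma^2\rho_1)'| .$$
Such functions $\rho_1$ are dense in $L^1$, so $\mathbb E|\sqrt Kd_1|\to0$.

The variable $\sqrt Kd_1$ is a conditional expectation of $\sqrt K(r_1-f_1)$, so its fourth moment is bounded. Hence $K\,\mathbb Ed_1^2\to0$, and $\mathbb E\|\mathbf d\|^2\to0$. For weights of either sign, $|\mathbf w\cdot\mathbf d|$ is at most $\|\mathbf d\|/\sqrt v$ standard deviations of the lure current. Eqs 5 and 7 give the bound $v/4-o(1)$. Under the extra condition on the weights, Berry–Esseen gives $1/2-o(1)$. ∎

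**Upper bound on the capacity in Theorem 2.** Take the minimiser $u$ in Eq 1, positive on $[a,b)$ and normalised so that $\rho=u^2/\sigma^2$ is a density. It is concave with $u'(a)=0$, so $u'\le0$. Put
$$\psi=-\frac{(\sigma^2\rho)'}{\rho}=-\frac{2\sigma^2u'}{u}\ge0,\qquad\text{so that}\qquad\int\frac{\psi^2}{\sigma^2}\rho=4\int u'^2=4\Lambda .$$
Integrate Eq 8 against $\rho$ by parts. The boundary term vanishes at $b$ and is negative at $a$. It follows that
$$L(r_i-\mu_i)\le\mathbb E[\psi(f_i)\mid r_i].$$
By concavity, $\mathbb E[\sigma(f_i)^2\mid r_i]\le\sigma(\mu_i)^2$. Cauchy–Schwarz then gives
$$L^2\Big\|\frac{(\mathbf r-\boldsymbol\mu)_+}{\sigma(\boldsymbol\mu)}\Big\|^2\le\mathbb E\Big[\sum_i\frac{\psi(f_i)^2}{\sigma(f_i)^2}\,\Big|\,\mathbf r\Big]=(4\Lambda+o_P(1))N .\tag{9}$$
The last step uses the law of large numbers in $L^1$, which is preserved by conditioning.

Hoeffding's inequality gives $\mathbb E\|\mathbf r-\mathbf f\|_\infty\to0$ when $L/\ln N\to\infty$. In that case, by Jensen's inequality,
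$$\|\mathbf r-\boldsymbol\mu\|_\infty=o_P(1),\qquad\|\boldsymbol\mu-\mathbf f\|_\infty=o_P(1).\tag{10}$$

Now let $n=m=0$, and take any sequence with $K\ge(1+\epsilon)2\sqrt{\Lambda N}/\kappa$. Choose $\Delta\in(\kappa/(1+\epsilon),\kappa)$ with $Q(\Delta)\le v/17$. By Eqs 9 and 10, for each fixed small $\delta$ the hypotheses of Lemma 1 hold with probability tending to one. Eq 7 gives $\liminf p_{01}\ge Q(\Delta)>p$. ∎

**Upper bound on the capacity in Theorem 3.** Keep the same density. Put $\ell=n+m$, and suppose that $K\ge(1+\epsilon)\sqrt{N\ell/2}/\kappa$. Then $\ell/K\to0$ and $\sqrt N/K\to0$. Write
$$\mathbf d=(\bar{\mathbf x}_T-\mathbf r)+(\mathbf r-\boldsymbol\mu).$$
By Eq 9, the second term contributes $o_P(1)$ to $\|\mathbf d_+/\sigma(\boldsymbol\mu)\|$. Also $\|\bar{\mathbf x}_T-\mathbf r\|_\infty\le\ell/L$, so $\|\mathbf d\|_\infty=o_P(1)$.

Since the rule chooses $T$, we must bound the first term for all $T$ at once. Condition on $\mathbf f$ and fix $T$. The vector $\bar{\mathbf x}_T-\mathbf r$ is a linear combination of the $L$ samples. Its coefficients $c_j$ sum to zero and satisfy
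$$\|\mathbf c\|^2=\frac1{K-m}-\frac1L\sim\frac{\ell}{K^2},\qquad\max_j|c_j|=\frac1L=o(\|\mathbf c\|).$$
Let $F_T=\|(\bar{\mathbf x}_T-\mathbf r)_+/\sigma(\mathbf f)\|$. Berry–Esseen and the fourth moment bound in Eq 5 give
$$\mathbb EF_T^2=(1/2+o(1))N\|\mathbf c\|^2,$$
uniformly in $\mathbf f$. As a function of the sample entries, $F_T$ is convex and $\|\mathbf c\|/\sqrt v$-Lipschitz. There are at most $(eK/\ell)^\ell$ sets $T$. By convex concentration, with probability at least $1-1/N$,
$$\max_TF_T\le\|\mathbf c\|\Big[(1+o(1))\sqrt{N/2}+\sqrt{\tfrac2v\big(\ell\ln(eK/\ell)+\ln N\big)}\Big]\le\frac{\kappa}{1+\epsilon}+o(1).$$
Here we used $(\ell/K)^2\ln(eK/\ell)\to0$ and $\|\mathbf c\|^2=O(1/N)$. Eq 10 allows us to replace $\sigma(\mathbf f)$ by $\sigma(\boldsymbol\mu)$. Lemma 1 and Eq 7 finish the proof as before. ∎

### Equalising the currents preserves the margin

From now on $\mathbf f\in[a,b]^N$ is arbitrary, and all estimates are uniform in it. Write $\boldsymbol\sigma=\sigma(\mathbf f)$ and $\mathbf z=\bar{\mathbf x}-\mathbf f$. Then $\mathbb Ez_i^2=\sigma_i^2/K$ and $\mathbb Ez_i^4=O(K^{-2})$.

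**Lemma 2.** *Let $K=o(N)$. Suppose that each $w_i^0$ depends only on $\bar x_i$ and on coordinate $i$ of any negative examples, and lies in a fixed interval $[c_1,c_2]$ with $c_1>0$. If, for a fixed $\Delta>0$,*
$$\mathbf w^0\cdot\mathbf z\ge\Delta\|\boldsymbol\sigma\mathbf w^0\|$$
*with probability tending to one, then the rule of Eq 3 has $\limsup p_{01}\le Q(\Delta)$.*

*Proof.* Let $Z$ and $D$ be the $K\times N$ matrices with rows $\mathbf x^k-\mathbf f$ and $\mathbf x^k-\bar{\mathbf x}$, respectively. We have
$$\|Z\|_{\rm op}=O_P(\sqrt N),\qquad\|D\mathbf w^0\|=O_P(\sqrt{KN}),\qquad\|D\mathbf z\|=O_P(\sqrt N).\tag{11}$$
The first estimate is the standard bound $O_P(\sqrt K+\sqrt N)$ for independent, bounded, centred entries [16, Theorem 4.4.5]. For the others, $\mathbb E[x_i^k\mid\bar x_i]=\bar x_i$ implies that each entry of $D\mathbf w^0$ or $D\mathbf z$ is a sum of $N$ independent centred terms. These terms have variances $O(1)$ and $O(1/K)$, respectively.

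Let $Z_i$ be the columns of $Z$. For a unit vector $\boldsymbol\eta\in\mathbb R^K$, Eq 5 gives $\mathbb E(\boldsymbol\eta\cdot Z_i)_+\ge v/2$. Symmetrisation and contraction [15, Chapter 11], with independent random signs $\varepsilon_i$, give
$$\mathbb E\sup_{\|\boldsymbol\eta\|\le1}\sum_i\big[\mathbb E(\boldsymbol\eta\cdot Z_i)_+-(\boldsymbol\eta\cdot Z_i)_+\big]\le2\,\mathbb E\Big\|\sum_i\varepsilon_iZ_i\Big\|\le\sqrt{KN}=o(N).$$
By Markov's inequality and Cauchy–Schwarz, with probability tending to one,
$$\|(Z^\top\boldsymbol\eta)_+\|\ge\frac v4\sqrt N\,\|\boldsymbol\eta\|\quad\text{for all }\boldsymbol\eta .\tag{12}$$

Let $\mathbf w$ minimise Eq 3, and set $\boldsymbol\eta=-D\mathbf w$ and $\mathbf y=D^\top\boldsymbol\eta$. The optimality condition is $\mathbf w=(\mathbf w^0+\mathbf y)_+$. The entries of $\boldsymbol\eta$ sum to zero, so also $\mathbf y=Z^\top\boldsymbol\eta$. We have $y_i(w_i-w_i^0)\ge(y_i)_+^2$ and $\mathbf y\cdot\mathbf w=-\|\boldsymbol\eta\|^2\le0$. Thus
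$$\|\mathbf y_+\|^2\le-\mathbf y\cdot\mathbf w^0\le\|\boldsymbol\eta\|\,\|D\mathbf w^0\| .$$
Eqs 11 and 12 now give
$$\|\boldsymbol\eta\|=O_P(\sqrt{K/N}),\qquad\|\mathbf w-\mathbf w^0\|\le\|\mathbf y\|=O_P(\sqrt K).\tag{13}$$

Write $\mathbf w=\mathbf w^0+\mathbf y+\mathbf e$, where $\mathbf e$ is the effect of rectification. Since $0\le e_i\le|y_i|\mathbf 1_{|y_i|>c_1}$, we have $\sum_ie_i^{4/3}\le c_1^{-2/3}\|\mathbf y\|^2=O_P(K)$. Hölder's inequality gives
$$|\mathbf e\cdot\mathbf z|\le\|\mathbf e\|_{4/3}\|\mathbf z\|_4=O_P\big((KN)^{1/4}\big).$$
Moreover, $\mathbf y\cdot\mathbf z=\boldsymbol\eta\cdot D\mathbf z=O_P(\sqrt K)$ and $\theta\ge\mathbf w\cdot\bar{\mathbf x}-\|\boldsymbol\eta\|$. Therefore
$$\theta-\mathbf w\cdot\mathbf f\ge\mathbf w^0\cdot\mathbf z-o_P(\sqrt N).$$
By Eq 13, $\|\boldsymbol\sigma\mathbf w\|=(1+o_P(1))\|\boldsymbol\sigma\mathbf w^0\|$, which is of order $\sqrt N$. Also $\max_iw_i=o_P(\sqrt N)$. Berry–Esseen for the lure current completes the proof. ∎

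### Optimal initial weights

**Lower bound on the capacity in Theorem 2.** Let $\Lambda_1$ and $u$ be the eigenvalue and minimiser of Eq 1 for an interval slightly larger than $[a,b]$ at both ends. Rescaling the quotient shows that $\Lambda_1\to\Lambda$ as the enlargement vanishes.

On $[a,b]$ the function $g=-2u'/u$ is smooth and positive, and the eigenvalue equation becomes
$$\sigma^2g'=2\Lambda_1+\tfrac12\sigma^2g^2.\tag{14}$$
Extend $g$ to a positive $C^2$ function on $[0,1]$, and put $w_i^0=g(\bar x_i)$.

Let $K=\lfloor(1-\epsilon)2\sqrt{\Lambda_1N}/\kappa\rfloor$ and $V=\sum_i\sigma_i^2g(f_i)^2$. Taylor expansion gives
$$\mathbf w^0\cdot\mathbf z=\sum_ig(f_i)z_i+\sum_ig'(f_i)z_i^2+O\Big(\sum_i|z_i|^3\Big).$$
The first sum is $O_P(\sqrt{N/K})$, and the last is $O_P(NK^{-3/2})$. The middle sum has standard deviation $O(\sqrt N/K)$. All three of these orders are $o(\sqrt N)$. By Eq 14, the mean of the middle sum is
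$$\frac{2\Lambda_1N+V/2}{K}\ge\frac{2\sqrt{\Lambda_1NV}}{K},$$
whatever the rates are.

Finally, $\|\boldsymbol\sigma\mathbf w^0\|=\sqrt V+O(\|\mathbf z\|)=(1+o_P(1))\sqrt V$, and $V$ is of order $N$. Lemma 2 therefore applies with some $\Delta>\kappa$. Letting $\epsilon$ and the enlargement tend to zero proves Eq 2. ∎

Negative examples call for different initial weights.

**Lemma 3.** *Suppose that $K$ patterns must all be stored and $\ell$ negative examples are available, where $K,\ell\to\infty$ and $K=o(N)$. If $\Delta>0$ is fixed and*
$$\Delta^2<\liminf\frac{N\ell}{2K(K+\ell)},$$
*then some rule has $\limsup p_{01}\le Q(\Delta)$, uniformly in $\mathbf f$.*

*Proof.* Let $\boldsymbol\xi$ be the mean of the negative examples, and put $\tau^2=1/K+1/\ell$. Let $\hat\sigma$ be a positive $C^1$ function on $[0,1]$ that equals $\sigma$ on $[a,b]$. Let $G$ be a positive $C^1$ function on $\mathbb R$ whose derivative has compact support. Set
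$$w_i^0=g_i(\bar x_i),\qquad g_i(t)=\frac{G(A_i(t))}{\hat\sigma(t)},\qquad A_i(t)=\frac{t-\xi_i}{\tau\hat\sigma(t)} .$$
These weights have the form required in Lemma 2, and
$$g_i'=\frac{G'(A_i)}{\tau\hat\sigma^2}+O(1).$$

Put $t_i=K^{-1}\sum_{k\ge2}x_i^k$. By symmetry between the patterns,
$$\mathbb E[w_i^0z_i]=\mathbb E[w_i^0(x_i^1-f_i)]=\sigma_i^2\,\mathbb E\int_{t_i}^{t_i+1/K}g_i'(t)\,dt .$$
Throughout the range of integration, $|t-\bar x_i|\le1/K=o(\tau)$. Thus $\hat\sigma(t)-\sigma_i\to0$ in probability. By Berry–Esseen, $A_i(t)$ converges in law to a standard Gaussian variable $\zeta$, uniformly in $f_i$. Since $\tau\to0$, summing over the independent inputs gives
$$\mathbf w^0\cdot\mathbf z=\frac{N}{K\tau}\big(\mathbb EG'(\zeta)+o(1)\big)+O_P(\sqrt{N/K}),\qquad\|\boldsymbol\sigma\mathbf w^0\|^2=N\big(\mathbb EG(\zeta)^2+o_P(1)\big).$$

Now $\mathbb EG'(\zeta)=\mathbb E[\zeta G(\zeta)]$. Taking $G(\zeta)$ close to $\zeta_+$ in $L^2$ makes $\mathbb EG'(\zeta)/\sqrt{\mathbb EG(\zeta)^2}$ arbitrarily close to $1/\sqrt2$. As $(K\tau)^2=K(K+\ell)/\ell$, Lemma 2 applies. ∎

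**Lower bound on the capacity in Theorem 3.** Put $\ell=n+m$ and $K=\lfloor(1-\epsilon)\sqrt{N\ell/2}/\kappa\rfloor$. Then $\ell=o(K)$ and $K=o(N)$. Add the first $m$ patterns to the negative examples, and store the other $K-m$. Lemma 3 applies with some $\Delta>\kappa$, which proves Eq 4. ∎

### Constructions with linear capacity

**Proof of Theorem 4.** It suffices to succeed for large $N$ along every sequence with $\sqrt N\le K=o(N)$. Indeed, if $K^*/N\to0$ along a subsequence, the choice $K=K^*+\lceil\sqrt N\rceil$ would then contradict the definition of $K^*$.

In each construction below, the numbers of stored patterns and of negative examples are both of order $K$. Lemma 3 then allows any fixed $\Delta$, so the false positive rate of its rule can be made arbitrarily small.

1. Round each $\bar x_i$ to the nearest permitted rate. By Hoeffding's inequality, this recovers $\mathbf f$ with probability tending to one. Simulate $K$ negative examples from the recovered rates and use Lemma 3. With probability tending to one, this rule coincides with the one that simulates from the true rates.

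2. Divide the patterns according to the value of input 1. With probability tending to one, both groups have size of order $K$; otherwise output $\mathbf w=0$ and $\theta=0$. The other $N-1$ inputs are independent of this division. On those inputs, store the group with $x_1=0$, using the group with $x_1=1$ as negative examples. Then set $w_1=\theta\ge0$. Every pattern fires, and $p_{01}\le b+Q(\Delta)+o(1)$.

3. Give each subunit half of the inputs. The first stores the first half of the patterns, using the second half as negative examples. The second does the reverse. Every pattern activates a subunit, and $p_{01}\le2Q(\Delta)+o(1)$. ∎
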